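\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\Pa}{\mathscr{P}^{\rm aware}}
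\newcommand{\Pb}{\mathscr{P}^{\rm blind}_{\kappa}}

\title{Sharp Minimax Rates for Finite-Sample Fair Classification:\\ A Smaller Cost of Group-Blindness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study classifiers that must satisfy a group fairness constraint at level $\alpha$ with high probability in finite samples. For equality of opportunity, Hou and Zhang (2024) bounded the excess risk of such classifiers. They reported that their group-blind bound is minimax optimal up to logarithmic factors, and conjectured that their group-aware bound is tight.

We show that the group-blind bound can be improved by a polynomial factor. Let $\beta_Y$ be the smoothness of the regression function, $s_Y=\beta_Y/(2\beta_Y+d)$, and $\gamma$ the margin exponent. With $N$ observations, the worst-case cost of estimating the regression function is $(\alpha^{-(1-s_Y)}N^{-s_Y})^{1+\gamma}$ rather than $(\alpha^{-1}N^{-s_Y})^{1+\gamma}$. Our upper and lower bounds match up to constants if $\beta_Y\le1$, if $\gamma=0$, if $\alpha$ is not too small, or under a flatness condition. In the remaining range the upper bound is still polynomially smaller than the earlier one. We locate the error in the earlier lower bound, determine for every smoothness the fairness levels at which consistent group-blind learning is possible, and prove the conjectured $N^{-1/2}$ group-aware lower bound. The upper bounds come from a distribution-free post-processing algorithm that handles any number of groups and needs none of the earlier growth or separation conditions.
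\end{abstract}

\tableofcontents

\section{Introduction}

A classifier that allocates loans, jobs or university places is often required to treat protected groups comparably. Two features make this requirement statistically demanding. It must hold for the classifier that was actually trained, at the available sample size. In addition, the classifier may be forbidden to look at group membership, in which case it is called group-blind.

\citet{HZ} placed both features in one minimax framework. Consider equality of opportunity at level $\alpha$, with $N$ observations and $d$ covariates. Suppose that $\eta(x)=\Prob(Y=1\mid X=x)$ has smoothness $\beta_Y$, that the conditional probability of the sensitive attribute has smoothness $\beta_A$, and that a margin condition holds with exponent $\gamma$. Write
\[
s_Y=\frac{\beta_Y}{2\beta_Y+d},\qquad s_A=\frac{\beta_A}{2\beta_A+d}.
\]
Up to logarithms, their bound on the group-blind excess risk is
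\begin{equation}\label{eq:HZ}
|\lambda^*|N^{-1/2}+\big(|\lambda^*|N^{-s_A}\big)^{1+\gamma}+\big((1+|\lambda^*|)N^{-s_Y}\big)^{1+\gamma}.
\end{equation}
Here $\lambda^*$ is the Lagrange multiplier of the constraint, which can be of order $1/\alpha$. This paper is about the following question.
\begin{center}
\it Is \eqref{eq:HZ} the true statistical price of being fair and group-blind?
\end{center}

It is not. Let $\vartheta$ be a lower bound, possibly zero, on the total variation distance between the covariate distributions of the two groups given $Y=1$, and put $\Lambda=1/(\alpha+\vartheta)$. Under the conditions of Theorem~\ref{thm:minimax}, the minimax rate is
\begin{equation}\label{eq:rate}
r^\circ_N(\Lambda)=1\wedge\Big\{\Lambda N^{-1/2}+\big(\Lambda N^{-s_A}\big)^{1+\gamma}+\big(\Lambda^{1-s_Y}N^{-s_Y}\big)^{1+\gamma}\Big\}.
\end{equation}
The gain is in the last term. The optimal fair rule compares $\eta(x)$ with a threshold that depends on $x$. An error in $\eta$ is amplified by a factor $\Lambda$ only where this threshold is of order $1/\Lambda$. Near such a threshold the labels have variance of order $1/\Lambda$, so $\eta$ is easier to estimate there.

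The paper makes three contributions.
\begin{enumerate}
\item We prove an excess risk inequality for black-box post-processing with a finite-sample, distribution-free fairness guarantee (Theorem~\ref{thm:general}). It allows any number of groups and compares with the optimal classifier at the same level $\alpha$. It depends on the initial estimators only through the decisions they get wrong.
\item We prove the improved group-blind upper bound (Theorem~\ref{thm:blind}) and the lower bound \eqref{eq:rate} (Theorem~\ref{thm:lower}), neither of which contains a logarithm. The upper bound contradicts a lower bound stated by \citet{HZ}, and Remark~\ref{rem:correction} identifies the step that fails.
\item We show that the group-aware minimax rate is $N^{-1/2}+N^{-s_Y(1+\gamma)}$. The necessity of the first term was conjectured by \citet[Section~6]{HZ}. In both scenarios the minimax risk is of constant order once $\alpha$ falls below a small multiple of $N^{-1/2}$.
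\end{enumerate}

\subsection{Related Works}

The closest work is \citet{HZ}. We take from it the model, the description of the optimal classifier and the calibration of unfairness by conditional sample means. Table~\ref{tab} compares the results. Finite-sample fairness was obtained earlier in the group-aware scenario by \citet{FaiREE}. \citet{ZCD} found minimax rates for a fairness-aware excess risk under demographic parity, and \citet{XY} studied that problem under differential privacy. Both papers concern group-aware classifiers. General post-processing schemes with finite-sample error bounds are given by \citet{XZ}, \citet{CHT} and \citet{Zhang26}. To our knowledge, no earlier work improves on the dependence of \eqref{eq:HZ} on the multiplier.

Our tools have several sources. Averaging the primal solutions along a dual subgradient path is classical \citep{NO}, and variants are used for fairness by \citet{Agarwal}, \citet{Narasimhan}, \citet{Cotter} and \citet{YCK}. Our algorithm is of this type, and our contribution to it is the analysis. Avoiding logarithms by pointwise rather than uniform bounds is due to \citet{AT}. That a nonnegative function is easier to estimate where it is small was developed by \citet{PR} and \citet{RSH}, and the latter introduced a flatness condition for higher smoothness. \citet{SK} use a related effect in imbalanced classification. Regression with a vanishing design density is studied by \citet{Gaiffas}, and choosing a linear smoother by its worst-case bias and variance goes back to \citet{SY}.

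\begin{table}[t]
\centering\small
\begin{tabular}{l|cc}
 & \citet{HZ} & This paper\\\hline
Group-blind term due to $\eta$ & $(\alpha^{-1}N^{-s_Y})^{1+\gamma}$ & $(\alpha^{-(1-s_Y)}N^{-s_Y})^{1+\gamma}$\\
Group-blind consistency & if $\alpha\gg N^{-(s_A\wedge s_Y)}$ & iff $\alpha\gg N^{-(s_A\wedge\frac{\beta_Y}{\beta_Y+d})}$\\
Group-aware lower bound & $N^{-s_Y(1+\gamma)}$ & $N^{-1/2}+N^{-s_Y(1+\gamma)}$\\
Logarithmic factors & yes & no\\
Growth and separation conditions & yes & no
\end{tabular}
\caption{Worst-case rates under equality of opportunity. The first entry in our column holds under any one of the conditions of Theorem~\ref{thm:minimax}(2).}
\label{tab}
\end{table}

\textbf{Organization.} Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:framework} gives the algorithm and its general guarantees. Section~\ref{sec:eoo} derives the upper and lower bounds for equality of opportunity, and Section~\ref{sec:disc} describes what remains open. The proofs are in the Supplement.

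\section{Preliminaries}\label{sec:prelim}

\subsection{Model Set-up}

The data are independent copies of $(X,A,Y)\sim P$, with covariates $X\in\R^d$, a sensitive attribute $A\in\{1,\dots,K\}$ and a label $Y\in\{0,1\}$. Put $Z=(X,A)$ in the group-aware scenario and $Z=X$ in the group-blind scenario. Let $\eta(Z)=\Prob(Y=1\mid Z)$. A randomized classifier $f$ predicts $1$ with probability $f(Z)\in[0,1]$. Its misclassification risk is $\risk(f)=\Prob(Y=1)-\E(2\eta-1)f$.

\begin{Definition}[Unfairness Measure]
The unfairness of $f$ is $\U(f)=\|D(f)\|_\infty$. Each coordinate of $D(f)\in\R^m$ is a fixed linear combination of conditional means of $f(Z)$, given events of positive probability determined by $(A,Y)$. We write $\hat D$ for the version with conditional sample means, and scale the coefficients so that $\|D(f)\|_\infty\le1$ and $\|\hat D(f)\|_\infty\le1$ always.
\end{Definition}

Then $D(f)=\E\Phi(Z)f(Z)$ for a bounded $\R^m$-valued function $\Phi$. Demographic parity, equality of opportunity, predictive equality and equalized odds have this form for every $K$.

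For $\alpha\in(0,1]$, call $f$ \emph{$\alpha$-fair} if $\U(f)\le\alpha$. Let $f^*$ minimize $\risk$ among $\alpha$-fair classifiers, and let $\EE(f)=\risk(f)-\risk(f^*)$. Note that $\EE(f)\le1$.

\begin{Definition}[Minimax Excess Risk]
Fix $\delta\in(0,1/12]$. For a class $\mathscr P$ of distributions, $\MM_N(\alpha,\mathscr P)$ is the infimum of those $u\ge0$ for which some classifier $\hat f$, computed from $N$ observations, satisfies
\[
\Prob\big(\U(\hat f)>\alpha\big)\le\delta\quad\text{and}\quad\Prob\big(\EE(\hat f)>u\big)\le2\delta\qquad\text{for all }P\in\mathscr P.
\]
\end{Definition}

\subsection{Notation}

We write $\ball(x,r)$ for the Euclidean ball and $\Leb$ for Lebesgue measure. The function $\sgn$ acts coordinatewise, with $\sgn(0)=0$. For a random variable, $\|\cdot\|_{L_q}$ is its $L_q$ norm. The H\"older class $\HH(\beta,L)$ consists of the functions $g:[0,1]^d\to\R$ whose Taylor polynomials $g_x$ of degree $\lceil\beta\rceil-1$ satisfy $|g(x')-g_x(x')|\le L\|x-x'\|_2^\beta$ for all $x,x'$.

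The constants $c,C$, and those in $\lesssim$ and $\asymp$, may depend on $d$, $\delta$, the order $q$ of a moment and the constants in the assumptions. They never depend on $N$, $\alpha$, $\vartheta$ or the particular distribution. We take $N$ to be larger than such a constant.

\section{A Unified Framework with Multi-Class Sensitive Attributes}\label{sec:framework}

\subsection{Bayes Optimal $\alpha$-fair Classifier}

For $\lambda\in\R^m$ define
\[
g_\lambda=2\eta-1-\lambda^\top\Phi,\qquad H(\lambda)=\E(g_\lambda)_++\alpha\|\lambda\|_1 .
\]
The dual function $H$ is convex and coercive. Let $\lambda^*$ be any minimizer and put $g^*=g_{\lambda^*}$.

\begin{Proposition}[{\citealp[Propositions 1 and A.1]{HZ}}]\label{prop:bayes}
Almost surely on $\{g^*\ne0\}$ we have $f^*=\1(g^*>0)$. Moreover, $\lambda^{*\top}D(f^*)=\alpha\|\lambda^*\|_1$.
\end{Proposition}

Since $2\eta-1=g^*+\lambda^{*\top}\Phi$, it follows that
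\begin{equation}\label{eq:decomp}
\EE(f)=\E|g^*||f-f^*|+\big\{\alpha\|\lambda^*\|_1-\lambda^{*\top}D(f)\big\}.
\end{equation}
Both terms are nonnegative when $f$ is $\alpha$-fair.

\subsection{Post-processing Algorithm}

Fix arbitrary estimators $\hat\eta$ and $\hat\Phi$, and let $\hat f_\lambda=\1(2\hat\eta-1>\lambda^\top\hat\Phi)$. Compute $\hat D$ on an independent calibration sample. Let $n_{\min}$ be the smallest number of observations entering any of its conditional means.

The class $\{\hat f_\lambda\}$ has VC dimension at most $m+1$. Apply the VC inequality \citep[Theorems 12.1 and 13.7]{BLM} to each conditional mean. For a known constant $C_0$ depending only on the fairness notion, the event
\begin{equation}\label{eq:event}
\Omega=\Big\{\sup_{\lambda}\|\hat D(\hat f_\lambda)-D(\hat f_\lambda)\|_\infty\le\epsilon\Big\},\qquad
\epsilon=C_0\sqrt{\frac{m+\log(1/\delta)}{n_{\min}}},
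\end{equation}
has probability at least $1-\delta$. If $n_{\min}=0$ we set $\epsilon=\infty$ and regard $\Omega$ as holding.

\begin{algorithm}[ht]
\caption{Post-Processing by Dual Averaging}\label{alg}
\begin{algorithmic}
\State {\bf Input:} A calibration sample, estimators $\hat\eta,\hat\Phi$, and the levels $\alpha,\delta$.
\State {\bf Step 1:} If $\alpha<2\epsilon$, return $\hat f\equiv0$. Otherwise set $\lambda_0=0$.
\State {\bf Step 2:} For $j=0,1,\dots$ set
\[
V_j=\hat D(\hat f_{\lambda_j})-(\alpha-2\epsilon)\sgn(\lambda_j),\qquad \lambda_{j+1}=\lambda_j+\epsilon^2V_j .
\]
\State {\bf Step 3:} Find the first $T\le\lceil\epsilon^{-4}\rceil$ for which $\bar f_T=T^{-1}\sum_{j<T}\hat f_{\lambda_j}$ satisfies $\|\hat D(\bar f_T)\|_\infty\le\alpha-\epsilon$.
\State {\bf Output:} $\hat f=\bar f_T$, or $\hat f\equiv0$ if there is no such $T$.
\end{algorithmic}
\end{algorithm}

\subsubsection{Fairness Guarantee}

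\begin{Theorem}[Fairness Guarantee]\label{thm:fair}
For every $P$, $\hat\eta$, $\hat\Phi$ and $\alpha$, the output of Algorithm~\ref{alg} is $\alpha$-fair on the event $\Omega$.
\end{Theorem}

\subsubsection{Excess Risk Analysis}

A large estimation error does no harm if it leaves the decision unchanged. We therefore measure the initial estimators by
\begin{align*}
\Delta_B(z)&=\sup_{\|\lambda\|_2\le B}|g_\lambda(z)|\,\1\big\{\hat f_\lambda(z)\ne\1(g_\lambda(z)>0)\big\},\\
\Psi(B)&=\int\big(2\Delta_B-|g^*|\big)_+\,dP_Z .
\end{align*}
Any measurable majorant may be used in place of $\Delta_B$.

\begin{Theorem}[Excess Risk Upper Bound]\label{thm:general}
Suppose that $\Omega$ holds and $\alpha\ge2\epsilon$. Let $B\ge\sqrt m\,\epsilon$ and $u=40\sqrt m\,B\epsilon+\Psi(6B)$. If
\begin{equation}\label{eq:growth}
H(\lambda)\ge H(\lambda^*)+u\qquad\text{whenever }\|\lambda\|_2\ge B,
\end{equation}
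then $\EE(\hat f)\le u$.
\end{Theorem}

Condition \eqref{eq:growth} says that $B$ bounds all near-minimizers of $H$. The algorithm does not need to know $B$, and a valid choice is always available.

\begin{Corollary}\label{cor:general}
Let $\Lambda=1/\alpha$. If $m=1$ and $\E\Phi=0$, one may instead take $\Lambda=1/(\alpha+\frac12\E|\Phi|)$. If $\Omega$ holds and $\alpha\ge2\epsilon$, then
\[
\EE(\hat f)\le120\sqrt m\,\Lambda\epsilon+\Psi(18\Lambda).
\]
\end{Corollary}

So far nothing has been assumed about $P$. Fast rates follow from the usual margin condition.

\begin{Assumption}[Margin Assumption]\label{ass:margin}
For some minimizer $\lambda^*$ of $H$ and all $u>0$, we have $\Prob(|g^*(Z)|\le u)\le c_1u^\gamma$, where $\gamma\ge0$.
\end{Assumption}

\begin{Remark}
Suppose $\hat\eta$ and the coordinates of $\hat\Phi$ have uniform errors $\epsilon_\eta$ and $\epsilon_\phi$. Then $\Delta_B\le2\epsilon_\eta+\sqrt mB\epsilon_\phi$. For fixed $m$, Corollary~\ref{cor:general} and Assumption~\ref{ass:margin} give
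\[
\EE(\hat f)\lesssim\Lambda\epsilon+(\epsilon_\eta+\Lambda\epsilon_\phi)^{1+\gamma}.
\]
This has the form of Theorem~2 of \citet{HZ}, with $\Lambda$ in place of $|\lambda^*|$. It does not use their Assumptions 1, 3 and 4, or their condition that $\alpha$ be separated from the unfairness of the unconstrained Bayes rule. It also holds for $K>2$, where their Theorem~A.1 compares with the optimal classifier at a smaller level.
\end{Remark}

\section{Applications to Equality of Opportunity}\label{sec:eoo}

From now on $K=2$, $m=1$ and $D(f)=\E(f\mid Y=1,A=1)-\E(f\mid Y=1,A=2)$. Let $p_a=\Prob(Y=1,A=a)$ and $\rho(x)=\Prob(A=1\mid X=x,Y=1)$. Then $\Phi=\eta\psi$, where
\[
\psi(x,a)=\frac{3-2a}{p_a}\quad\text{(aware)},\qquad
\psi(x)=\frac{\rho(x)}{p_1}-\frac{1-\rho(x)}{p_2}\quad\text{(blind)}.
\]
We have $\E\Phi=0$, and $\vartheta_P=\frac12\E|\Phi|$ is the total variation distance between the laws of $Z$ given $(Y,A)=(1,1)$ and $(Y,A)=(1,2)$. In the group-aware scenario $\vartheta_P=1$.

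The next three assumptions are those of \citet{HZ}.

\begin{Assumption}[H\"older Smoothness]\label{ass:holder}
In the group-aware scenario, $\eta(\cdot,1),\eta(\cdot,2)\in\HH(\beta_Y,L)$. In the group-blind scenario, $\eta\in\HH(\beta_Y,L)$ and $\rho\in\HH(\beta_A,L)$.
\end{Assumption}

\begin{Assumption}[Strong Density]\label{ass:density}
The support $\X\subset[0,1]^d$ of $X$ satisfies $\Leb(\X\cap\ball(x,r))\ge c_\mu\Leb(\ball(x,r))$ for $x\in\X$ and $r\le r_\mu$. The law of $X$ has a density with values in $[c_X,1/c_X]$ on $\X$. In the group-aware scenario the same holds for the law of $X$ given $A=a$.
\end{Assumption}

\begin{Assumption}[Observability]\label{ass:obs}
$p_1\wedge p_2\ge c_p>0$.
\end{Assumption}

In the group-blind scenario we also record how quickly $\eta$ can rise from a small value.

\begin{Definition}[Flatness]\label{def:flat}
For $\kappa\in[\beta_Y\wedge1,\beta_Y]$, call $\eta$ $\kappa$-flat if $\eta(x')\le L_F\{\eta(x)+\|x-x'\|_2^\kappa\}$ for all $x,x'\in\X$.
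\end{Definition}

\textbf{For $\kappa=\beta_Y\wedge1$ this is no restriction.} It follows from Assumptions~\ref{ass:holder} and~\ref{ass:density} with a suitable $L_F$, as shown in Section~\ref{sec:init}. It holds with $\kappa=\beta_Y\wedge2$ if $\eta$ has a nonnegative extension to $\R^d$ of bounded H\"older norm, since then $\eta(x+y)+\eta(x-y)\le2\eta(x)+C\|y\|_2^{\beta_Y\wedge2}$.

\begin{Definition}[Parameter Spaces]
$\Pa$ is the class of distributions satisfying Assumptions~\ref{ass:margin}--\ref{ass:obs} in the group-aware scenario. $\Pb(\vartheta)$ is the class satisfying them in the group-blind scenario, with $\eta$ $\kappa$-flat and $\vartheta_P\ge\vartheta$.
\end{Definition}

For $\kappa=\beta_Y\wedge1$ and $\vartheta=0$, these classes contain the two parameter spaces of \citet{HZ}.

We split the data into three parts of size $n=\lfloor N/3\rfloor$. The first two give $[0,1]$-valued estimators $\hat\eta$ and $\hat\rho$. They also give $\hat p_a$, the maximum of $c_p$ and the empirical frequency of $\{Y=1,A=a\}$. We substitute these to obtain $\hat\psi$, set $\hat\Phi=\hat\eta\hat\psi$, and run Algorithm~\ref{alg} on the third part. The estimators are constructed in Section~\ref{sec:init}. They use $\beta_Y$, $\beta_A$, $\kappa$ and $c_p$, but not $\gamma$, $\lambda^*$ or $\vartheta_P$.

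\subsection{Group-Aware Excess Risk Upper Bound}

\begin{Theorem}[Group-Aware Upper Bound]\label{thm:aware}
Let $P\in\Pa$ and $\alpha\ge CN^{-1/2}$. With probability at least $1-2\delta$,
\[
\EE(\hat f)\lesssim N^{-1/2}+N^{-s_Y(1+\gamma)} .
\]
\end{Theorem}

\subsection{Group-Blind Excess Risk Upper Bound}

Here $g_\lambda=\eta\cdot(2-\lambda\psi)-1$. Because of this product form, the error of $\hat\eta$ matters only relative to the size of $\eta$, and the error of $\hat\psi$ is discounted by $\eta$.

\begin{Lemma}[Decision Errors]\label{lem:relative}
Let $W=2+B/c_p$. At every point,
\[
\Delta_B\le B\eta|\hat\psi-\psi|+3\chi+\chi^2,\qquad\text{where}\quad
\chi=\frac{W|\hat\eta-\eta|}{\sqrt{1+W(\eta+\hat\eta)}} .
\]
\end{Lemma}

Local polynomial estimators with data-driven local bandwidths have errors of the same shape. The factor $\eta(x)$ in \eqref{eq:rho} is needed because $\rho$ is learned only from observations with $Y=1$, and these may be rare near $x$.

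\begin{Lemma}[Initial Estimators]\label{lem:init}
Let $t_0=n^{-\kappa/(2\beta_Y+d-\kappa)}$. For $P\in\Pb(0)$, $x\in\X$ and every $q\ge1$,
\begin{align}
\|\hat\eta(x)-\eta(x)\|_{L_q}&\lesssim\big\{(\eta(x)+t_0)/n\big\}^{s_Y},\label{eq:eta}\\
\eta(x)\,\|\hat\rho(x)-\rho(x)\|_{L_q}&\lesssim n^{-s_A}+n^{-\beta_Y/(\beta_Y+d)}.\label{eq:rho}
\end{align}
\end{Lemma}

Put $\Lambda_\kappa=N^{\kappa/(2\beta_Y+d-\kappa)}$ and
\[
e_N(B)=BN^{-s_A}+B\{N(B\wedge\Lambda_\kappa)\}^{-s_Y},\qquad
r_N(B)=BN^{-1/2}+e_N(B)^{1+\gamma}.
\]

\begin{Theorem}[Group-Blind Upper Bound]\label{thm:blind}
Let $P\in\Pb(0)$, $\alpha\ge CN^{-1/2}$ and $\Lambda_P=1/(\alpha+\vartheta_P)$.
\begin{enumerate}
\item With probability at least $1-2\delta$, we have $\EE(\hat f)\lesssim r_N(\Lambda_P)$.
\item Let $B\ge1$ be any fixed number such that $H(\lambda)\ge H(\lambda^*)+Cr_N(B)$ for $|\lambda|\ge B$. With probability at least $1-2\delta$, we have $\EE(\hat f)\lesssim r_N(B)$.
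\item If Algorithm~\ref{alg} is run with $1/N$ in place of $\delta$ and $\alpha\ge C\sqrt{\log N/N}$, then
$\E\,\EE(\hat f)\lesssim\Lambda_P\sqrt{\log N/N}+e_N(\Lambda_P)^{1+\gamma}$.
\end{enumerate}
\end{Theorem}

\begin{Remark}[Comparison for a Given Distribution]
Part 2 improves \eqref{eq:HZ} in terms of $\lambda^*$ itself. Suppose $\lambda^*\ge1$; the case $\lambda^*\le-1$ is symmetric. Put $U(\lambda)=D(\1(g_\lambda>0))$ and $D_0=U(0)-\alpha$. Assumption~4 of \citet{HZ} states that $\alpha-U((1+c_4)\lambda^*)\ge D_0/c_3$.

The function $U$ is nonincreasing, and $\alpha\sgn(\lambda)-U(\lambda)$ is a subgradient of $H$ at $\lambda$. Hence $H(\lambda)-H(\lambda^*)\gtrsim D_0|\lambda|$ for $|\lambda|\ge B=2(1+c_4)\lambda^*$. Part 2 therefore applies once $D_0\ge Cr_N(B)/B$. When \eqref{eq:HZ} is nontrivial, their separation condition implies this, up to the value of its constant. The last term of \eqref{eq:HZ} is then divided by $(\lambda^*\wedge\Lambda_\kappa)^{s_Y(1+\gamma)}$.
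\end{Remark}

If the margin is not exploited, a sieve estimator of $\eta$ removes the truncation at $\Lambda_\kappa$ for every $\beta_Y$.

\begin{Proposition}[Margin-Free Bound]\label{prop:sieve}
Let $\alpha\ge CN^{-1/2}$, $\vartheta\in[0,1]$ and $\Lambda=1/(\alpha+\vartheta)$. There is an estimator $\hat\eta$, depending on $\Lambda$, for which every $P\in\Pb(\vartheta)$ satisfies
$\EE(\hat f)\lesssim\Lambda N^{-s_A}+\Lambda^{1-s_Y}N^{-s_Y}$
with probability at least $1-2\delta$.
\end{Proposition}

\subsection{Minimax Excess Risk Lower Bound}

Throughout this subsection we assume
\begin{equation}\label{eq:standing}
\gamma(\beta_Y\vee\beta_A)\le d,\qquad \alpha+\vartheta\le2^{-10},\qquad \Lambda=1/(\alpha+\vartheta).
\end{equation}
We also take $L,L_F,c_1$ large enough and $c_X,c_\mu,r_\mu,c_p$ small enough, in terms of $d,\beta_Y,\beta_A,\gamma$.

\begin{Theorem}[Minimax Excess Risk Lower Bound]\label{thm:lower}
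For every $\kappa\in[\beta_Y\wedge1,\beta_Y]$,
\[
\MM_N(\alpha,\Pa)\gtrsim N^{-1/2}+N^{-s_Y(1+\gamma)},\qquad
\MM_N(\alpha,\Pb(\vartheta))\gtrsim r_N^\circ(\Lambda).
\]
If $\alpha\le cN^{-1/2}$, both quantities are at least a positive constant. For $\gamma>0$, these statements remain true if the classes are further restricted by Assumptions K.1 and K.2 of \citet{HZ}, with large enough constants.
\end{Theorem}

Assumptions K.1 and K.2 are the general forms of their Assumptions 3 and 4. The lower bounds therefore hold on each of their two parameter spaces, considered separately. The group-aware hard instances have $|\lambda^*|\asymp1$, so the term $|\lambda^*|N^{-1/2}$ of their group-aware upper bound cannot be removed.

Combining the upper and lower bounds gives our main result.

\begin{Theorem}[Minimax Rates]\label{thm:minimax}
Let $\alpha\ge CN^{-1/2}$.
\begin{enumerate}
\item $\MM_N(\alpha,\Pa)\asymp N^{-1/2}+N^{-s_Y(1+\gamma)}$.
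\item $\MM_N(\alpha,\Pb(\vartheta))\asymp r^\circ_N(\Lambda)$ under any one of the following conditions:
\[
\text{(a) }\kappa=\beta_Y,\text{ which is automatic if }\beta_Y\le1;\qquad
\text{(b) }\Lambda\le\Lambda_\kappa;\qquad
\text{(c) }\gamma=0 .
\]
\item For all $\beta_Y,\beta_A,\gamma,\kappa$ allowed above and any sequence $\alpha=\alpha_N$,
\[
\MM_N(\alpha_N,\Pb(0))\to0\iff\alpha_N\,N^{\,s_A\wedge\frac{\beta_Y}{\beta_Y+d}}\to\infty .
\]
\end{enumerate}
\end{Theorem}

\begin{Remark}[The Earlier Lower Bound]\label{rem:correction}
Theorem O.1 of \citet{HZ} asserts that, for $\alpha\gtrsim N^{-\gamma s_Y/(1+\gamma)}$, the minimax expected group-blind excess risk is at least of order $(\alpha^{-1}N^{-s_Y})^{1+\gamma}$. This is false when the constants in Assumption~\ref{ass:density} are fixed. Take $d=4$, $\beta_Y=\gamma=1$, $\beta_A=2$ and $\alpha=N^{-1/15}$. The asserted lower bound is $N^{-1/5}$, while Theorem~\ref{thm:blind}(3) gives $O(N^{-2/9})$.

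The cause is in the proof of their Claim 2, which also underlies their Theorem 3. Part of the support there consists of balls of radius $C_\omega/(28M)$, placed on a grid of spacing $1/(7M)$, with $C_\omega\asymp\alpha^{1/d}$. At the scale of the grid this set fills a fraction of order $\alpha$ of the space. The construction therefore leaves the parameter space as $\alpha\to0$. This does not affect their other lower bound terms.
\end{Remark}

\begin{Remark}[Cost of Group-Blindness]
If the covariates separate the groups well, so that $\vartheta\asymp1$, blindness adds only the term $N^{-s_A(1+\gamma)}$. The rate is then the same for all $\alpha\ge CN^{-1/2}$. In this range, a trade-off between $\alpha$ and the minimax rate appears only when $\vartheta\lesssim\alpha$.
\end{Remark}

\section{Discussion}\label{sec:disc}

Under equality of opportunity, a large multiplier magnifies errors in $\eta$ only where $\eta$ is small. Exploiting this changes both the group-blind minimax rate and the range of fairness levels at which learning is possible.

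One case remains open. If $\kappa<\beta_Y$, $\gamma>0$ and $\Lambda>\Lambda_\kappa$, our upper and lower bounds need not match. This can happen only for $\beta_Y>1$. The lower bound $r_N^\circ$ still holds, and the last term of the upper bound is still polynomially smaller than that of \eqref{eq:HZ}, but we do not know the exact rate.

We have also treated $\delta$ as fixed and the smoothness as known. The optimal dependence on $\delta$ and adaptation to $(\beta_Y,\beta_A)$ are natural next questions.

\newpage
\begin{center}{\Large Supplement}\end{center}
\appendix
\numberwithin{equation}{section}
\numberwithin{Lemma}{section}

\section{Proofs of Theorems~\ref{thm:fair} and~\ref{thm:general} and Corollary~\ref{cor:general}}

In this section $\E$ integrates over a new observation, with the data held fixed.

\begin{proof}[Proof of Theorem~\ref{thm:fair}]
The zero classifier has unfairness zero. Since $D$ and $\hat D$ are linear, the bound in \eqref{eq:event} extends to averages of the $\hat f_\lambda$. Any $\bar f_T$ accepted in Step 3 is therefore $\alpha$-fair on $\Omega$.
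\end{proof}

The next lemma shows that the iteration moves towards $\lambda^*$ whenever it is far from it.

\begin{Lemma}\label{lem:drift}
Let $\|\lambda\|_2\le B$ and $\lambda'=(\lambda+\lambda^*)/2$. Then
\[
(\lambda-\lambda^*)^\top\big\{D(\hat f_\lambda)-\alpha\sgn(\lambda)\big\}\le-2\{H(\lambda')-H(\lambda^*)\}+\Psi(B).
\]
\end{Lemma}

\begin{proof}
Fix $z$ and write $a=g^*(z)$, $b=g_\lambda(z)$ and
\[
J=(a-b)\hat f_\lambda(z)-2a_++(a+b)_+ .
\]
If $\hat f_\lambda(z)=1$, then $J=2a-2a_+\le0$ when $a+b\ge0$, and $J=-b-|a|$ otherwise. If $\hat f_\lambda(z)=0$, then $J=b-|a|$ when $a+b\ge0$, and $J\le0$ otherwise. So $J>0$ forces $\hat f_\lambda(z)\ne\1(b>0)$ and $J=|b|-|a|$. Hence $J\le(\Delta_B(z)-|a|)_+$.

Now $a-b=(\lambda-\lambda^*)^\top\Phi(z)$ and $a+b=2g_{\lambda'}(z)$. Integrating gives
\[
(\lambda-\lambda^*)^\top D(\hat f_\lambda)\le2\E(g^*)_+-2\E(g_{\lambda'})_++\Psi(B).
\]
Also $-(\lambda-\lambda^*)^\top\sgn(\lambda)\le\|\lambda^*\|_1-\|\lambda\|_1\le2(\|\lambda^*\|_1-\|\lambda'\|_1)$. Multiply this by $\alpha$ and add.
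\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We may assume $u<1$, so that $6B\epsilon\le1$. Since $u>0$, condition \eqref{eq:growth} gives $\|\lambda^*\|_2<B$. From $\epsilon\le1/2$, $\|V_j\|_\infty\le2$ and $\sqrt m\epsilon\le B$ we obtain
\begin{equation}\label{eq:step}
\|\lambda_{j+1}-\lambda_j\|_2\le B,\qquad \tfrac12\epsilon^2\|V_j\|_2^2\le2\sqrt mB\epsilon .
\end{equation}
On $\Omega$ we also have
\begin{equation}\label{eq:Verr}
\big\|V_j-\{D(\hat f_{\lambda_j})-\alpha\sgn(\lambda_j)\}\big\|_\infty\le3\epsilon .
\end{equation}

\textbf{Boundedness of the iterates.} We show by induction that $\|\lambda_j-\lambda^*\|_2\le5B$, and hence $\|\lambda_j\|_2\le6B$. The claim holds for $j=0$. If $\|\lambda_j-\lambda^*\|_2\le4B$, it holds for $j+1$ by \eqref{eq:step}.

Otherwise the midpoint of $\lambda_j$ and $\lambda^*$ is at distance more than $2B$ from $\lambda^*$, so its norm exceeds $B$. Lemma~\ref{lem:drift} with radius $6B$, together with \eqref{eq:growth}, \eqref{eq:step} and \eqref{eq:Verr}, gives
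\begin{align*}
\frac{\|\lambda_{j+1}-\lambda^*\|_2^2-\|\lambda_j-\lambda^*\|_2^2}{2\epsilon^2}
&=(\lambda_j-\lambda^*)^\top V_j+\tfrac12\epsilon^2\|V_j\|_2^2\\
&\le-2u+\Psi(6B)+17\sqrt mB\epsilon<0 .
\end{align*}
This completes the induction.

\textbf{Termination.} Summing the updates gives
\[
\hat D(\bar f_T)=\frac{\lambda_T}{\epsilon^2T}+\frac{\alpha-2\epsilon}{T}\sum_{j<T}\sgn(\lambda_j).
\]
For $T=\lceil\epsilon^{-4}\rceil$ the first term has norm at most $6B\epsilon^2\le\epsilon$. So Step 3 succeeds at some $T$, and $\hat f=\bar f_T$.

\textbf{Excess risk.} Write $f_j=\hat f_{\lambda_j}$. Where $f_j=\1(g_{\lambda_j}>0)$ we have $g_{\lambda_j}(f^*-f_j)\le0$, and elsewhere $|g_{\lambda_j}|\le\Delta_{6B}$. Therefore
\[
\E g_{\lambda_j}(f^*-f_j)\le\E\Delta_{6B}|f^*-f_j|\le\tfrac12\E|g^*||f^*-f_j|+\tfrac12\Psi(6B).
\]
By the fairness of $f^*$ and \eqref{eq:Verr},
\[
\lambda_j^\top\{D(f^*)-D(f_j)\}\le\alpha\|\lambda_j\|_1-\lambda_j^\top D(f_j)\le-\lambda_j^\top V_j+18\sqrt mB\epsilon .
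\]
The left sides of these two displays add up to $\EE(f_j)$. Next,
\[
0\le\|\lambda_T\|_2^2=\sum_{j<T}\big(2\epsilon^2\lambda_j^\top V_j+\epsilon^4\|V_j\|_2^2\big),
\]
so by \eqref{eq:step} the average of $-\lambda_j^\top V_j$ is at most $2\sqrt mB\epsilon$. Both $\EE(f)$ and $\E|g^*||f^*-f|=\E g^*(f^*-f)$ are affine in $f$. Averaging over $j<T$ therefore yields
\[
\EE(\hat f)\le\tfrac12\E|g^*||f^*-\hat f|+\tfrac12\Psi(6B)+20\sqrt mB\epsilon .
\]
Since $\hat f$ is $\alpha$-fair, \eqref{eq:decomp} bounds the first term by $\frac12\EE(\hat f)$. Rearranging gives $\EE(\hat f)\le u$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:general}]
We have $H(\lambda^*)\le H(0)\le1$ and $H(\lambda)\ge\alpha\|\lambda\|_2$. If $m=1$ and $\E\Phi=0$, then also
\[
H(\lambda)\ge\E(-\lambda\Phi)_+-1+\alpha|\lambda|=|\lambda|\big(\alpha+\tfrac12\E|\Phi|\big)-1 .
\]
In either case $H(\lambda)\ge H(\lambda^*)+1$ for $\|\lambda\|_2\ge B=3\Lambda$, and $B\ge1$. If the corresponding $u$ is at least $1$, the claim is trivial. Otherwise $\sqrt m\epsilon\le1\le B$ and Theorem~\ref{thm:general} applies.
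\end{proof}

\section{Initial Estimators and Proof of Lemma~\ref{lem:init}}\label{sec:init}

We use two standard facts.
\begin{itemize}
\item[(R)] Remez inequality \citep{BG}: given a degree and $\varsigma>0$, there is $\theta\in(0,1)$ such that, for every polynomial $Q$ of at most that degree and every ball $\ball\subset\R^d$, the set $\{x\in\ball:|Q(x)|<\theta\sup_\ball|Q|\}$ has measure at most $\varsigma\Leb(\ball)$.
\item[(B)] Moment form of Bernstein's inequality: a sum of independent centered variables, each bounded by $b$ and with total variance $\sigma^2$, has $L_q$ norm at most $C_q(\sigma+b)$.
\end{itemize}

For $x\in\X$, the Taylor polynomial $\eta_x$ is bounded by a constant on $\X\cap\ball(x,r_\mu)$. By (R) and Assumption~\ref{ass:density}, its coefficients are bounded. Hence $|\eta(x')-\eta(x)|\lesssim\|x-x'\|_2^{\beta_Y\wedge1}$, which proves the claim made after Definition~\ref{def:flat}.

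\subsection{Local Polynomial Weights}

Let $(X_i,I_i)$, $i\le n$, be i.i.d. with $I_i\in\{0,1\}$. Let $\pi(y)$ be the vector of monomials of degree less than $\beta$. For a point $x$ and a bandwidth $h$ define
\[
\mathcal I=\{i:I_i=1,\ X_i\in\ball(x,h)\},\qquad
\pi_i=\pi\Big(\frac{X_i-x}h\Big),\qquad
\Gamma=\sum_{i\in\mathcal I}\pi_i\pi_i^\top .
\]
If $\Gamma$ is invertible, the weights $v_i=\pi(0)^\top\Gamma^{-1}\pi_i$, $i\in\mathcal I$, reproduce polynomials of degree less than $\beta$. Thus
\begin{equation}\label{eq:bias}
\Big|\sum_iv_ig(X_i)-g(x)\Big|\le Lh^\beta\|v\|_1\qquad\text{for }g\in\HH(\beta,L).
\end{equation}

\begin{Lemma}\label{lem:weights}
Suppose the measure $\Prob(X\in\cdot\,,I=1)$ has a density that is at most $C\nu$ on $\ball(x,h)$, and at least $c\nu$ on a subset occupying a fraction $c$ of this ball. Let $M=n\nu h^d$. With probability at least $1-C'e^{-c'M}$, the matrix $\Gamma$ is invertible and
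\[
\|v\|_\infty\lesssim M^{-1},\qquad\|v\|_1\lesssim1,\qquad\|v\|_2\lesssim M^{-1/2}.
\]
\end{Lemma}

\begin{proof}
By (R), the smallest eigenvalue of $\E\Gamma$ is $\gtrsim M$. Each entry of $\Gamma$ is a sum of independent bounded variables, with mean and variance $O(M)$. One of the entries is $|\mathcal I|$. Apply Bernstein's inequality to each entry. With the stated probability, the smallest eigenvalue of $\Gamma$ is $\gtrsim M$ and $|\mathcal I|\lesssim M$. The three bounds follow.
\end{proof}

All estimates below are clipped to $[0,1]$, and are set to $0$ if the weights are undefined.

\subsection{Estimation of $\eta$}

Let $h(t)=(t/n)^{1/(2\beta_Y+d)}$. Then $h(t_0)^\kappa=t_0$. For $t\in[t_0,1]$ and $h=h(t)$ it follows that
\begin{equation}\label{eq:band}
h^{\beta_Y}\le h^\kappa\le t,\qquad
\sqrt{\frac t{nh^d}}=h^{\beta_Y}=\Big(\frac tn\Big)^{s_Y},\qquad
\frac1{nh^d}=\frac{h^{2\beta_Y}}t\le h^{\beta_Y}.
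\end{equation}

\textbf{Construction.} Put $h_0=h(t_0)$ and $M_0=nh_0^d$. Let $J$ be the number of observations in the first part of the data with $Y_i=1$ and $X_i\in\ball(x,h_0)$. Define the pilot estimate
\[
\tilde t=1\wedge(t_0+J/M_0).
\]
On the second part, take $I_i=1$, $\beta=\beta_Y$ and bandwidth $h(\tilde t)$, and set $\hat\eta(x)=\sum_iv_iY_i$.

\begin{proof}[Proof of \eqref{eq:eta}]
Let $t=\eta(x)+t_0$ and $\mu=\E J$. Flatness, applied in both directions, gives $\eta+t_0\asymp t$ on $\X\cap\ball(x,h_0)$. Since $P_X(\ball(x,h_0))\asymp h_0^d$, we get $t_0+\mu/M_0\asymp t$.

By \eqref{eq:band}, $b=t_0M_0\ge1$. The variable $J$ is binomial, so $\|J\|_{L_q}\lesssim\mu+1$ and $\Prob(J<\mu/2)\le e^{-\mu/8}$. The latter gives
\[
\E\Big(\frac{b+\mu}{b+J}\Big)^q\le2^q+(1+\mu)^qe^{-\mu/8}\lesssim1 .
\]
As $t\le2$, every moment of $\tilde t/t$ and of $t/\tilde t$ is therefore bounded.

Now condition on $\tilde t$, and put $h=h(\tilde t)$ and $M=nh^d$. Lemma~\ref{lem:weights} applies with $\nu=1$. By flatness and \eqref{eq:band}, the labels in $\ball(x,h)$ have conditional variances $\eta(X_i)\{1-\eta(X_i)\}\lesssim t+\tilde t$. On the event of that lemma use \eqref{eq:bias} and (B). Off it, the error is at most $1$. The conditional $L_q$ error is thus at most a constant times
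\[
h^{\beta_Y}+\sqrt{\frac{t+\tilde t}{M}}+\frac1M+e^{-cM/q}
\lesssim\Big(\frac{\tilde t}n\Big)^{s_Y}\Big(1+\frac t{\tilde t}\Big)^{1/2},
\]
where we used \eqref{eq:band} and $e^{-cM/q}\lesssim1/M$. The moment bounds on $\tilde t/t$ and $t/\tilde t$ give \eqref{eq:eta}.
\end{proof}

\subsection{Estimation of $\rho$}

\textbf{Construction.} On the second part of the data take $I_i=Y_i$ and $\beta=\beta_A$. Among the dyadic bandwidths $h\in[1/n,1]$, choose the one minimizing
\[
S(h)=h^{\beta_A}\|v\|_1+\|v\|_2,
\]
with $S(h)=\infty$ if $\Gamma$ is singular. With its weights, set $\hat\rho(x)=\sum_iv_i\1(A_i=1)$.

\begin{proof}[Proof of \eqref{eq:rho}]
The chosen weights depend only on the pairs $(X_i,Y_i)$. Given these pairs, \eqref{eq:bias} and (B) bound the $L_q$ error by $C\{1\wedge\min_hS(h)\}$.

Let $t=\eta(x)$ and $t_1=n^{-\beta_Y/(\beta_Y+d)}$. If $t\le t_1$, then \eqref{eq:rho} is trivial. Otherwise let $h$ be the largest dyadic number not exceeding
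\[
n^{-1/(2\beta_A+d)}\wedge\{\theta t/(2L)\}^{1/\beta_Y},
\]
where $\theta$ is given by (R) for $\varsigma=c_\mu/2$ and the degree of $\eta_x$. For large $n$ we have $1/n\le h\le r_\mu$.

Put $\nu=\sup_{\ball(x,h)}|\eta_x|\ge t$. On $\X\cap\ball(x,h)$ we have $|\eta-\eta_x|\le\theta\nu/2$. Hence $\eta\le2\nu$ there. By (R), also $\eta=|\eta|\ge\theta\nu/2$ on a subset of $\X$ occupying a fraction $c_\mu/2$ of the ball. Lemma~\ref{lem:weights} applies with $M\ge nth^d$. Since $e^{-cM/q}\lesssim M^{-1/2}$,
\[
t\,\|\hat\rho(x)-\rho(x)\|_{L_q}\lesssim th^{\beta_A}+\sqrt{\frac t{nh^d}}
\lesssim n^{-s_A}+n^{-1/2}t^{(1-d/\beta_Y)/2}.
\]
The last term is monotone in $t$. It equals $t_1$ at $t=t_1$, and $n^{-1/2}\le n^{-s_A}$ at $t=1$. This proves \eqref{eq:rho}.
\end{proof}

\section{Proofs of the Upper Bounds in Section~\ref{sec:eoo}}

\begin{proof}[Proof of Lemma~\ref{lem:relative}]
Fix a point and $|\lambda|\le B$ with $\hat f_\lambda\ne\1(g_\lambda>0)$. Put $\hat w=2-\lambda\hat\psi$ and $\tilde g=\eta\hat w-1$. Since $|\hat\psi|\le1/c_p$, we have $\hat w\le W$. Moreover,
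\[
\hat f_\lambda=\1(\hat\eta\hat w>1),\qquad|g_\lambda-\tilde g|\le B\eta|\hat\psi-\psi| .
\]
If $\1(\tilde g>0)\ne\1(g_\lambda>0)$, then $|g_\lambda|\le|g_\lambda-\tilde g|$ and we are done.

Otherwise exactly one of $\eta\hat w$ and $\hat\eta\hat w$ exceeds $1$. With $e=|\hat\eta-\eta|$, this gives $\hat w>0$, $|\tilde g|\le\hat we$ and $\hat w(\eta\wedge\hat\eta)\le1$. Let
\[
y=W^{-1}+\eta+\hat\eta=W^{-1}+2(\eta\wedge\hat\eta)+e .
\]
Then $\hat wy\le3+We$, so $|\tilde g|\le3e/y+We^2/y$. Finally, $We^2/y=\chi^2$, and $e/y\le\chi$ because $Wy\ge1$. Now use $|g_\lambda|\le|g_\lambda-\tilde g|+|\tilde g|$.
\end{proof}

\begin{Lemma}\label{lem:peel}
Under Assumption~\ref{ass:margin}, if $\|\Delta_B(z)\|_{L_{\gamma+2}}\lesssim e$ for every $z$ in the support, then $\E\Psi(B)\lesssim e^{1+\gamma}$.
\end{Lemma}

\begin{proof}
The quantity $(2\Delta_B-|g^*|)_+$ is at most $2\Delta_B$, and also at most $(2\Delta_B)^{\gamma+2}/|g^*|^{\gamma+1}$. Its expectation at $z$ is therefore $\lesssim e\{1\wedge e/|g^*(z)|\}^{\gamma+1}$. Split the support into $\{|g^*|\le e\}$ and the sets $\{2^{k-1}e<|g^*|\le2^ke\}$, $k\ge1$. Assumption~\ref{ass:margin} gives
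$\E\Psi(B)\lesssim e\sum_{k\ge0}2^{-k(\gamma+1)}(2^ke)^\gamma\lesssim e^{1+\gamma}$.
\end{proof}

In the remaining proofs of this section, $n_{\min}\ge c_pn/2$ except with probability $2e^{-cn}\le\delta/2$. On this event $\epsilon\lesssim N^{-1/2}$, so $\alpha\ge2\epsilon$.

\begin{proof}[Proof of Theorem~\ref{thm:blind}]
Let $B\ge1/2$. The claims are trivial when $e_N$ exceeds $1$, so assume $e_N(B)\le1$. Apply Lemma~\ref{lem:relative} with radius $18B$, for which $W\asymp B$. Since $s_Y\le1/2$, we have $(W\eta)^{s_Y}\le\sqrt{1+W\eta}$. So \eqref{eq:eta} gives
\[
\|\chi(x)\|_{L_q}\lesssim\frac{Wn^{-s_Y}\{\eta(x)^{s_Y}+t_0^{s_Y}\}}{\sqrt{1+W\eta(x)}}
\le Wn^{-s_Y}\big(W^{-s_Y}+t_0^{s_Y}\big)\lesssim e_N(B).
\]
This holds for every $q$, so also $\|\chi(x)^2\|_{L_q}\lesssim e_N(B)^2\le e_N(B)$.

Next, $|\hat\psi-\psi|\lesssim|\hat\rho-\rho|+\sum_a|\hat p_a-p_a|$ and $\|\hat p_a-p_a\|_{L_q}\lesssim n^{-1/2}$. By \eqref{eq:rho},
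\[
B\eta(x)\|\hat\psi(x)-\psi(x)\|_{L_q}\lesssim BN^{-s_A}+BN^{-\beta_Y/(\beta_Y+d)}\lesssim e_N(B).
\]
The last step uses $BN^{-\beta_Y/(\beta_Y+d)}=(B^{1-s_Y}N^{-s_Y})^{1/(1-s_Y)}$ and $B^{1-s_Y}N^{-s_Y}\le e_N(B)\le1$. Lemma~\ref{lem:peel} now yields
\begin{equation}\label{eq:EPsi}
\E\Psi(18B)\lesssim e_N(B)^{1+\gamma}.
\end{equation}

By Markov's inequality, $\Psi(6B)\le\Psi(18B)\lesssim e_N(B)^{1+\gamma}$ except with probability $\delta/2$. Together with $\Omega$ and the bound on $n_{\min}$, the total failure probability is at most $2\delta$. Part 1 follows from Corollary~\ref{cor:general} with $B=\Lambda_P$, and part 2 from Theorem~\ref{thm:general}.

For part 3, outside an event of probability $O(1/N)$ the event $\Omega$ holds and $\epsilon\lesssim\sqrt{\log N/N}$. Take expectations in Corollary~\ref{cor:general}, using \eqref{eq:EPsi} and $\EE\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:aware}]
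Except with exponentially small probability, each group has at least $\lfloor c_pn/2\rfloor$ observations in each of the first two parts. Apply the construction of $\hat\eta$ within each group to that many observations, with $\kappa=\beta_Y\wedge1$. On the exceptional event set $\hat\eta=0$. By \eqref{eq:eta}, $\|\hat\eta(z)-\eta(z)\|_{L_q}\lesssim N^{-s_Y}$.

Since $\vartheta_P=1$, Corollary~\ref{cor:general} applies with $\Lambda\le1$. At a wrong decision, $|g_\lambda|$ is at most the error of its plug-in estimate. Hence $\Delta_{18}\lesssim|\hat\eta-\eta|+\sum_a|\hat p_a-p_a|$. Lemma~\ref{lem:peel} and Markov's inequality complete the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sieve}]
Let $W=2+18\Lambda/c_p$ and $b=(Wn)^{-s_Y}$. Then $Wb\asymp\Lambda^{1-s_Y}N^{-s_Y}$, and we may assume $Wb\le1$. As shown at the start of Section~\ref{sec:init}, $\eta$ has bounded Taylor coefficients on $\X$, so it lies in a fixed bounded H\"older ball. By \citet{KT}, there is a set $\mathcal N$ of $[0,1]$-valued functions, with $\log|\mathcal N|\lesssim b^{-d/\beta_Y}$, that approximates every such $\eta$ to within $b$ uniformly on $\X$.

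Draw auxiliary labels $Y_i'\sim{\rm Bernoulli}((W^{-1}+Y_i)/3)$. A regression function $f$ corresponds to the success probability $\varpi_f=(W^{-1}+f)/3\in[1/(3W),1/2]$. Let $\ell(f)$ be the likelihood of the $Y_i'$ given the $X_i$, and let $\hat\eta$ maximize it over $\mathcal N$.

We use the standard argument of \citet{BC}. Let ${\rm Aff}(f)$ be the Hellinger affinity between the laws of $(X,Y')$ under $f$ and under $\eta$. Then
\[
\E\sum_{f\in\mathcal N}\sqrt{\ell(f)/\ell(\eta)}\;{\rm Aff}(f)^{-n}=|\mathcal N| .
\]
Keep the term $f=\hat\eta$ and apply Jensen's inequality. Then use $\ell(\hat\eta)\ge\ell(f_0)$, where $f_0\in\mathcal N$ approximates $\eta$. The Kullback--Leibler divergence from $\eta$ to $f_0$ is at most $Wb^2$ per observation. This gives
\[
\E\{-\log{\rm Aff}(\hat\eta)\}\le\frac{\log|\mathcal N|}n+\frac{Wb^2}2\lesssim Wb^2 .
\]
On the other hand,
\[
-\log{\rm Aff}(\hat\eta)\ge\frac12\int\big(\sqrt{\varpi_{\hat\eta}}-\sqrt{\varpi_\eta}\big)^2dP_X\ge\frac1{24W}\int\chi^2\,dP_X .
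\]
Hence $\E\int\chi^2dP_X\lesssim(Wb)^2$, and so $\E\int(3\chi+\chi^2)dP_X\lesssim Wb$.

The term of Lemma~\ref{lem:relative} involving $\hat\psi$ is $\lesssim\Lambda N^{-s_A}+\Lambda^{1-s_Y}N^{-s_Y}$ in mean, as in the proof of Theorem~\ref{thm:blind}. Since $\Psi(18\Lambda)\le2\int\Delta_{18\Lambda}dP_X$ and $\Lambda_P\le\Lambda$, Corollary~\ref{cor:general} and Markov's inequality finish the proof.
\end{proof}

\section{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:minimax}}

We first build functions $G$, called profiles, and then build distributions for which $g^*=G$ on part of the support. The bump profile adapts the hypercube of \citet{AT}. The two-level profile, and the idea that fairness under one distribution forces slack under a nearby one, come from Claim 3 of \citet{HZ}. Their Claim 2 already places bumps where $\eta$ is small. In the group-aware case we put $\Lambda=1$.

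\subsection{Two Profiles}

Let $Q_1,\dots,Q_6$ be the cubes of side $1/12$ with centers $x_i=(\frac{2i-1}{12},\frac12,\dots,\frac12)$. Suppose first that $\gamma>0$, and let
\[
\omega_i(x)=\tfrac1{16}\big(\|x-x_i\|_2/\sqrt d\big)^{d/\gamma}.
\]
By \eqref{eq:standing}, $\omega_i$ is H\"older smooth of both orders $\beta_Y$ and $\beta_A$.

A profile consists of a function $G$ on $Q_1\cup\dots\cup Q_4$ and sets $S_i\subset Q_i$, $i\le4$, with $S_1=Q_1$ and $S_2=Q_2$. Put $S=\bigcup_{i\le4}S_i$. In all our distributions $\X=S\cup Q_5\cup Q_6$, the covariate is uniform on each of the six pieces, and each $S_i$ has mass $1/32$.

\textbf{Bump profile.} Let $\zeta\le1/16$, $R=\zeta^{\gamma/d}/48$, $h\le R$ and $k=\lfloor R/h\rfloor$. Tile $[0,kh]^d$ by $k^d$ cells of side $h$. The \emph{core} of a cell is the concentric cube of side $h/2$. Let $\varphi_j$ be a rescaled copy of a fixed smooth $[0,1]$-valued bump, supported inside cell $j$ and equal to $1$ on its core. For $\sigma\in\{-1,1\}^{k^d}$, let $G$ on $Q_1,\dots,Q_4$ equal, respectively,
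\[
\omega_1,\qquad-\omega_2,\qquad
\omega_3+\zeta\sum_j\sigma_j\varphi_j(\cdot-x_3),\qquad
\omega_4-\zeta\sum_j\sigma_j\varphi_j(\cdot-x_4).
\]
For $i=3,4$, obtain $S_i$ from $Q_i$ by deleting, in each cell translated by $x_i$, everything except the core.

On the cores $\omega_i\le\zeta/16$. So $|G|\ge\zeta/2$ there, and the sign of $G$ is that of the bump. The cores have total mass $\asymp\zeta^\gamma$. Flipping $\sigma_j$ exchanges the values of $G$ on two congruent cores, so the law of $G(X)$ on $S$ does not depend on $\sigma$. For $\beta\in\{\beta_Y,\beta_A\}$, the H\"older constant of $G$ is $O(1+\zeta h^{-\beta})$.

\textbf{Two-level profile.} Let $v>0$ be smaller than a small constant, and in particular $v\le1/16$. Let $G$ on $Q_1,\dots,Q_4$ equal, respectively,
\[
\omega_1,\qquad-v-\omega_2,\qquad-\omega_3,\qquad-v+\omega_4 .
\]
For $i=3,4$, let $S_i=Q_i\setminus\{v/2<\omega_i<2v\}$. The law of $G(X)$ on $S$ is symmetric about $-v/2$, and $\Prob(X\in S,\,-v<G\le0)\asymp v^\gamma$.

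\textbf{Common properties.} In both profiles $|G|\le1/8$. Almost everywhere, $G>0$ on $S_1$ and $G<0$ on $S_2$. Moreover, for all $u>0$,
\begin{equation}\label{eq:profile}
\Prob(X\in S,\ |G|\le u)\lesssim u^\gamma,\qquad
\Prob(X\in S,\ 0<\pm G<u)\gtrsim(u\wedge1)^\gamma .
\end{equation}
To check this, note that $\Leb\{x\in Q_i:\omega_i(x)\le u\}\asymp(u\wedge1)^\gamma$. For the bump profile, the cores contribute only when $u\ge\zeta/2$, and the lower bounds come from $S_1$ and $S_2$. For the two-level profile, $|G|\le u$ implies $\omega_i\le3u$ on $S_i$, and the lower bounds come from $S_1$ and $S_3$. By symmetry, \eqref{eq:profile} also holds for $G+v$ in the two-level profile.

The support satisfies Assumption~\ref{ass:density} with constants that do not depend on $\zeta,h,v$. In the bump profile, each point of $S_i$ lies in a cube of side $h/2$ contained in $S_i$, which handles $r\le Ch$. For $r>Ch$, use that $S_i$ keeps a fraction $2^{-d}$ of every cell. In the two-level profile, the deleted shell has radii $R_1$ and $4^{\gamma/d}R_1$ for some small $R_1$. A ball centered in $S_i$ with radius $r\le CR_1$ has a fixed fraction of its volume in the component containing its center. For $r>CR_1$, the shell occupies at most half of the ball's intersection with $Q_i$.

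\textbf{The case $\gamma=0$.} The margin condition is then void. We use $\gamma'=d/(\beta_Y\vee\beta_A)$ in place of $\gamma$ in the definition of $\omega_i$ and throughout the two-level profile. In the bump profile we keep $R=1/48$ and omit $\omega_3$ and $\omega_4$.

\subsection{Construction of the Distributions}

For $\lambda>0$, the number $\alpha-D(\1(g_\lambda>0))$ is a subgradient of $H$ at $\lambda$. Hence
\begin{equation}\label{eq:kkt}
\lambda>0\ \text{ and }\ D(\1(g_\lambda>0))=\alpha\quad\Longrightarrow\quad\lambda\text{ minimizes }H .
\end{equation}

\textbf{Group-blind distributions.} Give $Q_5$ and $Q_6$ mass $7/16$ each. Let $\lambda_0=\Lambda/256$, so that $\lambda_0\ge4$ and $\lambda_0\alpha\le1/256$. Put $\eta=1$ on $Q_5$ and $\eta=1/2$ on $Q_6$. On $S$ use one of
\[
\eta=1/4\quad\text{(type A)},\qquad\eta=(1+G)/\lambda_0\quad\text{(type Y)}.
\]
Define $\xi=2\eta-1-G$ on $S$. For both types $-9/8\le\xi\le-3/8$ there. On $Q_5$ and $Q_6$, let $\xi$ equal the constants $\xi_5$ and $\xi_6$ given by
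\begin{align*}
\tfrac7{16}\xi_5&=\E|\xi|\1(X\in S,G>0)+\lambda_0\alpha,\\
\tfrac7{16}\xi_6&=\E|\xi|\1(X\in S,G\le0)-\lambda_0\alpha .
\end{align*}
Both expectations lie in $[3/256,9/64]$. Hence $\xi_5,\xi_6\in[1/56,1/3]$, and $\E\xi=0$. With $p=\E\eta/2\in[1/4,1/2]$, set
\[
\rho=\frac12\Big(1+\frac{p\,\xi}{\lambda_0\eta}\Big),\qquad\Prob(A=1\mid X,Y=0)=\frac12 .
\]
Then $\rho\in[1/4,3/4]$, $p_1=p_2=p$ and $\Phi=\xi/\lambda_0$.

It follows that $g_{\lambda_0}$ equals $G$ on $S$, $1-\xi_5$ on $Q_5$ and $-\xi_6$ on $Q_6$. The choice of $\xi_5$ gives $D(\1(g_{\lambda_0}>0))=\alpha$. By \eqref{eq:kkt} we may take $\lambda^*=\lambda_0$, and \eqref{eq:profile} gives Assumption~\ref{ass:margin}. Also
\[
\vartheta_P=\lambda_0^{-1}\E|\xi|\1(X\in S)\ge\frac3{64\lambda_0}=\frac{12}\Lambda\ge\vartheta .
\]
The function $\eta$ is $\kappa$-flat for every $\kappa$, because it varies by a factor of at most $9/7$ on each cube and the cubes are $1/12$ apart.

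For type A, $\eta$ is constant on each cube and $\rho=\frac12-\frac{2p}{\lambda_0}(\frac12+G)$ on $S$. For type Y, $\rho$ is constant on each cube. In both cases $G$ enters only one of the two functions, multiplied by $O(1/\Lambda)$. We join the formulas on the six cubes by a fixed smooth partition of unity. Assumption~\ref{ass:holder} then holds for the two-level profile. It holds for the bump profile provided
\begin{equation}\label{eq:smooth}
\zeta\lesssim\Lambda h^\beta,
\end{equation}
with $\beta=\beta_A$ for type A and $\beta=\beta_Y$ for type Y.

\textbf{Group-aware distributions.} Let $A$ be uniform and independent of $X$. Give $Q_5$ and $Q_6$ masses $q_5$ and $q_6$, with $q_5+q_6=7/8$. Define $\eta$ by
\[
\begin{array}{c|ccc}
 & S & Q_5 & Q_6\\\hline
\eta(\cdot,1) & 0 & 3/4 & 1/4\\
\eta(\cdot,2) & (1+G)/3 & 0 & 0
\end{array}
\]
and extend it as before. Then $p_1\ge7/64$ and $7/384\le p_2\le3/128$. The number $t_2=\Prob(G>0\mid Y=1,A=2)$ lies in $[1/6,5/6]$ and does not depend on $q_5,q_6$. Choose these masses so that
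\begin{equation}\label{eq:ratio}
\Prob(X\in Q_5\mid Y=1,A=1)=\frac{3q_5}{3q_5+q_6}=t_2+\alpha .
\end{equation}
They are bounded away from zero.

Let $\lambda_0=p_2$. Then $g_{\lambda_0}=3\eta-1=G$ on $S\times\{2\}$. For every $\lambda\in[0,\frac65p_2]$ we have $\lambda/p_1\le1/3$. So $g_\lambda\ge1/4$ on $Q_5\times\{1\}$, and $g_\lambda\le-1/2$ on the support outside $Q_5\times\{1\}$ and $S\times\{2\}$. By \eqref{eq:ratio} and \eqref{eq:kkt} we may take $\lambda^*=\lambda_0$. The distribution belongs to $\Pa$, subject to \eqref{eq:smooth} with $\beta=\beta_Y$ for the bump profile.

\textbf{The additional assumptions of \citet{HZ}.} Let $\gamma>0$ and $F_\pm(u)=\E|\Phi|\1(0<\pm g^*/\Phi<u)$. In every construction $\lambda^*>0$ and $|\lambda^*\Phi|\lesssim1$. On the part of the support where $g^*$ is given by the profile, $-\lambda^*\Phi\asymp1$. So \eqref{eq:profile} gives
\[
F_\pm(u)\asymp\frac1{\lambda^*}\Big(1\wedge\frac u{\lambda^*}\Big)^\gamma .
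\]
Thus $F_\pm(4u)\lesssim F_\pm(u)$, which is their Assumption K.1. Also $F_-(2\lambda^*)\lesssim F_+(\lambda^*)$, which implies their Assumption K.2. Since $F_\pm>0$, the minimizer of $H$ is unique. The same argument, applied to $G+v$, covers the distribution $P'$ of Section~\ref{sec:twopoint}.

\subsection{The Nonparametric Terms}

Use the bump profile with $h=(\zeta/\Lambda)^{1/\beta}/48$ and
\begin{align*}
\beta&=\beta_A,&\zeta&=c\,(1\wedge\Lambda N^{-s_A})&&\text{for type A},\\
\beta&=\beta_Y,&\zeta&=c\,\{1\wedge\Lambda(\Lambda N)^{-s_Y}\}&&\text{for type Y and the group-aware case}.
\end{align*}
Then \eqref{eq:smooth} holds. Also $h\le R$, because $\Lambda\ge1$ and $\beta\gamma\le d$. Call the resulting distributions $P_\sigma$.

The constants $p,\xi_5,\xi_6,q_5,q_6$ depend on $G$ only through its law, so they do not depend on $\sigma$. If $\sigma$ and $\sigma'$ differ in one coordinate, then $P_\sigma$ and $P_{\sigma'}$ differ only on two cores, of mass $O(h^d)$. We use the bound ${\rm KL}({\rm Ber}(a),{\rm Ber}(b))\le(a-b)^2/\{b(1-b)\}$.

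For type A, $\rho\in[1/4,3/4]$ changes by $O(\zeta/\Lambda)$, so
\[
N\,{\rm KL}(P_\sigma,P_{\sigma'})\lesssim Nh^d(\zeta/\Lambda)^2\lesssim N(\zeta/\Lambda)^{1/s_A}.
\]
In the other two cases $\eta\asymp1/\Lambda$ changes by $O(\zeta/\Lambda)$, so
\[
N\,{\rm KL}(P_\sigma,P_{\sigma'})\lesssim Nh^d\Lambda(\zeta/\Lambda)^2\lesssim N\Lambda(\zeta/\Lambda)^{1/s_Y}.
\]
For small $c$ these divergences are at most $1/8$. By Pinsker's inequality, the two laws of the sample are within $1/4$ in total variation.

Take any algorithm $\hat f$. Let $\ell_j(\sigma)\in[0,1]$ be the average of $|\hat f-f^*_\sigma|$ over the two cores with index $j$, evaluated at $a=2$ in the group-aware case. If $\sigma'$ differs from $\sigma$ only at $j$, then $\ell_j(\sigma)+\ell_j(\sigma')=1$. Hence $\E_\sigma\ell_j(\sigma)+\E_{\sigma'}\ell_j(\sigma')\ge3/4$.

Averaging over $j$ and $\sigma$, we find $\sigma$ for which $\bar\ell=k^{-d}\sum_j\ell_j(\sigma)$ has mean at least $3/8$. Since $\bar\ell\le1$, it follows that $\Prob_\sigma(\bar\ell\ge1/8)\ge2/7$. Suppose the algorithm is $\alpha$-fair with probability at least $1-\delta$. Then \eqref{eq:decomp} shows that, with probability at least $2/7-\delta>2\delta$,
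\[
\EE(\hat f)\ge\E|g^*||\hat f-f^*|\gtrsim\zeta\cdot\zeta^\gamma .
\]
This gives the last two terms of $r_N^\circ(\Lambda)$, each truncated at $1$, and the group-aware term $N^{-s_Y(1+\gamma)}$.

\subsection{The Parametric Term and Small $\alpha$}\label{sec:twopoint}

Let $P$ be the type A or the group-aware distribution built from the two-level profile. Put
\[
\tau=\E|\Phi|\1(X\in S,\,-v<G\le0)\asymp v^\gamma/\Lambda,
\]
with $\gamma'$ in place of $\gamma$ if $\gamma=0$. Choose $v$ so that $\tau=c'(N^{-1/2}\wedge\Lambda^{-1})$, for a small constant $c'$. We now define a second distribution $P'$.

\textbf{Group-blind case.} Increase $\xi_5$ by $\frac{16}7\lambda_0\tau$, and decrease $\xi_6$ by the same amount. This leaves $P_X$, $\eta$, $p_1$, $p_2$ and $\vartheta_P$ unchanged. Let $\lambda_1=\lambda_0/(1-2v)$. On $S$ we have $\xi=-\frac12-G$, and therefore $g_{\lambda_1}=(G+v)/(1-2v)$.

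\textbf{Group-aware case.} Change $q_5$ and $q_6$ so that the ratio in \eqref{eq:ratio} increases by $\tau$. Let $\lambda_1=p_2(1+2v)/(1-v)\le\frac65p_2$. On $S\times\{2\}$ we have $g_{\lambda_1}=(G+v)/(1-v)$.

\textbf{Membership of $P'$.} In both cases, on the rest of the support $g_{\lambda_1}$ under $P'$ is bounded away from zero and has the same sign as $g_{\lambda_0}$ under $P$. Let $\langle f\rangle_i$ be the average of $f$ over $Q_i$, evaluated at $a=1$ in the group-aware case. For every classifier $f$,
\begin{equation}\label{eq:shift}
D_{P'}(f)=D_P(f)+\tau\big(\langle f\rangle_5-\langle f\rangle_6\big).
\end{equation}
The rule $\1(g_{\lambda_1}>0)$ of $P'$ differs from the optimal rule of $P$ by also accepting $\{-v<G\le0\}$, which lowers $D_P$ by $\tau$. By \eqref{eq:shift}, its value of $D_{P'}$ is $\alpha$. So $\lambda_1$ minimizes the dual function of $P'$, and \eqref{eq:profile} for $G+v$ gives the margin condition. The other assumptions hold as they do for $P$.

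\textbf{Derivation of the lower bound.} The two distributions differ by $O(\tau)$ in probabilities that are bounded away from zero. Hence ${\rm KL}(P,P')\lesssim\tau^2$. For small $c'$, the laws of the sample are within $1/4$ in total variation.

Consider an algorithm that is $\alpha$-fair with probability at least $1-\delta$ under each of $P$ and $P'$. When the data come from $P$, its output $\hat f$ is $\alpha$-fair for \emph{both} distributions with probability at least $3/4-2\delta>2\delta$. On this event there are two cases.

\textbf{Case (1):} $\langle\hat f\rangle_5-\langle\hat f\rangle_6<1/2$. We have $\langle f^*\rangle_5=1$ and $\langle f^*\rangle_6=0$, and $|g^*|\gtrsim1$ on both cubes. The first term of \eqref{eq:decomp} gives $\EE_P(\hat f)\gtrsim1$.

\textbf{Case (2):} $\langle\hat f\rangle_5-\langle\hat f\rangle_6\ge1/2$. By \eqref{eq:shift} and fairness under $P'$, we have $D_P(\hat f)\le\alpha-\tau/2$. The second term of \eqref{eq:decomp} gives
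\[
\EE_P(\hat f)\ge\lambda_0\tau/2\gtrsim1\wedge\Lambda N^{-1/2}.
\]

This proves the remaining term of both lower bounds.

Finally, let $\alpha\le cN^{-1/2}$ with $c<c'/4$. If $\Lambda\ge N^{1/2}$, the bound just proved is already a constant. Otherwise $\tau>4\alpha$, and Case (2) would give $D_P(\hat f)<-\alpha$, contradicting fairness under $P$. So Case (1) holds, and the excess risk is at least a constant. This completes the proof of Theorem~\ref{thm:lower}. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

The lower bounds are those of Theorem~\ref{thm:lower}. By Theorem~\ref{thm:fair}, all our algorithms meet the fairness requirement in the definition of $\MM_N$. Part 1 then follows from Theorem~\ref{thm:aware}.

For part 2, the function $r_N$ is increasing and $\Lambda_P\le\Lambda$. So Theorem~\ref{thm:blind} gives $\MM_N\lesssim1\wedge r_N(\Lambda)$. This equals $r_N^\circ(\Lambda)$ when $\Lambda\le\Lambda_\kappa$, which is condition (b). Under (a), $\Lambda_\kappa=N^{\beta_Y/(\beta_Y+d)}$. For $\Lambda>\Lambda_\kappa$ we then have $r_N^\circ(\Lambda)=1$, and the trivial bound $\MM_N\le1$ suffices. Condition (c) is covered by Proposition~\ref{prop:sieve}.

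For part 3, the stated condition says exactly that $\Lambda N^{-s_A}\to0$ and $\Lambda^{1-s_Y}N^{-s_Y}\to0$, where $\Lambda=1/\alpha_N$. It is sufficient by Proposition~\ref{prop:sieve} and necessary by Theorem~\ref{thm:lower}. \qed

\end{document}
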